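# An Exact Gap-Free Davis–Kahan Theorem, and the Distance from Transfer Component Analysis to Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer component analysis (TCA) adapts features to a new domain by adding a rank-one penalty to the eigenproblem of kernel PCA. Classical perturbation bounds say little about how far this moves the features, because the penalty may be large and the eigengaps small. We solve the underlying matrix problem exactly. Subtract from a symmetric matrix $A$ a positive semidefinite matrix, of any size, whose range lies in that of $V\in\mathbb R^{n\times r}$. We prove that the top-$m$ eigenspace, assumed unique, moves by

$$\|\sin\Theta\|_F^2\le\sum_{j=1}^m\frac{1-\sqrt{1-\tau_j}}{1+\sqrt{1-\tau_j}},$$

where the $\tau_j$ are leverage scores of $V$ in the ordered eigenbasis of $A$. No eigenvalue, gap or norm appears. For every rank and every value of the $m$ leading coordinates of $V$, the right-hand side is the exact supremum. For arbitrary symmetric perturbations with known gaps and residual, we also determine the worst case in closed form, up to a factor of $8$.

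As a consequence, suppose that the domain labels of $n$ points are independent given the points, and that each point falls in either domain with probability at least $\eta$. Then, for every kernel, regularization and $m$, the expected squared distance between the TCA and kernel PCA subspaces is at most $\frac14\log n+O(\eta^{-2})$. Gaussian kernels attain the constant $\frac14$. Without the assumption on the labels, the two subspaces can be almost orthogonal.

## 1 Introduction

Domain adaptation seeks features under which labelled source data and unlabelled target data look alike. TCA [16] and descendants such as joint distribution adaptation (JDA) [13] find them by penalizing differences of means in a kernel feature space.

Feng, Wang, Li, Qiu and Liao [7] observed that the TCA eigenproblem is a rank-one correction of kernel PCA, a method that ignores the domains. In one of their experiments, kernel PCA accounts for most of the performance of TCA. In another, TCA is clearly better. This leaves a basic question open: *how many of its $m$ features does TCA actually change?*

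The usual tool, the Davis–Kahan theorem [6], divides the size of the perturbation by an eigengap. Both quantities are unfavorable here, since the penalty is meant to be strong and $m$ is often large. Eigenvalues escape this difficulty through interlacing, which needs neither a norm nor a gap. We give an eigenspace bound with the same two properties.

This paper makes four contributions.

1. Theorem 1 gives the exact worst-case movement of a top eigenspace when a positive semidefinite matrix with a prescribed range is subtracted. Perturbations of either sign cost at most $r$ more.
2. Theorem 2 treats arbitrary symmetric perturbations. It gives the best Frobenius-norm bound in terms of the gaps and the residual, up to a universal constant.
3. Theorems 3 and 4 show that, for $r+1$ overlapping domains (Assumption 1), the worst expected squared distance from TCA to kernel PCA has leading term $\frac r4\log n$. For arbitrary labels it can be arbitrarily close to $m$.
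4. Corollary 2 turns these bounds into limits on how much TCA can change the discrepancy between the domains and the predictions of a many-class ridge classifier.

**Notations.** Matrices are real, and eigenvalues $\lambda_j(\cdot)$ are in nonincreasing order. We write $\|\cdot\|$ for the Euclidean or operator norm, $M^+$ for the pseudoinverse, and $H=I_n-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. For matrices $U,\hat U$ with $m$ orthonormal columns, set

$$\Delta(U,\hat U)=\|\sin\Theta\|_F^2=m-\|U^{\mathsf T}\hat U\|_F^2=\tfrac12\|UU^{\mathsf T}-\hat U\hat U^{\mathsf T}\|_F^2 .$$

This number lies in $[0,m]$ and counts, fractionally, the directions in which the two subspaces differ.

## 2 Related works and preliminaries

**Domain adaptation by mean matching.** The resemblance of TCA to kernel PCA is noted in the survey [12] and made algebraically explicit in [7, 8]. The guarantees of [7, 8] compare TCA with its random feature approximation under an eigengap condition. They do not bound its distance to kernel PCA.

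**Eigenspace perturbation.** Refinements of the Davis–Kahan theorem use population gaps [22], relative gaps [11], moderate gaps [19], or the structure of Ritz residuals [15]. All of them depend on gaps and on the size of the perturbation.

**Low-rank updates.** Eigenvectors after a rank-one update have an explicit form [4]. Anderson [1] discovered that a local perturbation can move a spectral projector by a logarithmically divergent amount; see [9] for rigorous results on Schrödinger operators.

The closest earlier upper bounds are those of Beckermann and Townsend [2] and Townsend and Wilber [18] for Sylvester equations. Applied to (2) below, they give $\Delta=O(r\log(2+\text{spread}/\text{gap}))$ for a rank-$r$ update, where the spread is the width of the spectrum. This diverges as the gap closes. The March 2026 version of [21] states a constant bound for all rank-one updates, but Theorem 1(b) shows that no such bound can hold.

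The scores $\tau_j$ are online leverage scores, and the determinant identity that sums them is standard [5]. The basis in Step 1 of our main proof is that of recursive residuals [3].

### 2.1 Transfer component analysis

Let $\Psi$ be a feature matrix with one column per data point, let $\gamma>0$, and let $L\succeq0$ satisfy $L\mathbf 1=0$. Consider

$$\min_W\ \operatorname{tr}(W^{\mathsf T}\Psi L\Psi^{\mathsf T}W)+\gamma\|W\|_F^2\quad\text{s.t.}\quad W^{\mathsf T}\Psi H\Psi^{\mathsf T}W=I_m. \tag{1}$$

TCA takes $L=yy^{\mathsf T}$, where $y$ equals $1/n_S$ on the $n_S$ source points and $-1/n_T$ on the $n_T$ target points. JDA uses a sum of such matrices. For a kernel matrix $K$, the choices $\Psi=K$ and $\Psi=K^{1/2}$ give the vanilla TCA and R-TCA of [7]. A random feature matrix gives RF-TCA.

The centered transferred features are the rows of $F=H\Psi^{\mathsf T}W$, for any minimizer $W$. We compare them with the kernel PCA features $U=[u_1,\dots,u_m]$, the top eigenvectors of $\bar K=H\Psi^{\mathsf T}\Psi H$. For vanilla TCA, this is kernel PCA with kernel matrix $K^2$. We assume $\lambda_m(\bar K)>\lambda_{m+1}(\bar K)>0$, so that the comparison is well defined and nontrivial. The size of this gap will play no role.

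**Lemma 1** (TCA as a semidefinite update)**.** *Let $\Pi$ project onto the range of $\bar K$. On that range, put $A=-\bar K^{-1}$ and $B=A-\gamma^{-1}\Pi L\Pi$. Then $u_1,\dots,u_m$ are the top eigenvectors of $A$, in this order, and $F$ spans a top-$m$ eigenspace of $B$.*

*Proof.* The map $x\mapsto-1/x$ is increasing on $(0,\infty)$, which gives the first claim. For a given $F$, the least value of $\|W\|_F^2$ is $\operatorname{tr}(F^{\mathsf T}\bar K^+F)$. Since $L=HLH$, problem (1) maximizes $\operatorname{tr}(F^{\mathsf T}BF)$ over orthonormal $F$ in the range of $\bar K$. Ky Fan's principle gives the second claim. □

### 2.2 The Davis–Kahan equation

Let $A,B$ be symmetric, and let $U$ hold the top $m$ eigenvectors of $A$. Fix $\mu<\lambda_m(A)$, and let $Q$ project onto a span of eigenvectors of $B$ with eigenvalues at most $\mu$. Define

$$\delta_j=\lambda_j(A)-\mu,\quad \Lambda=\operatorname{diag}(\delta_1,\dots,\delta_m),\quad X=QU,\quad D=(\mu I-B)Q,\quad R=(A-B)U .$$

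Then

$$DX+X\Lambda=QR,\qquad D\succeq0,\qquad \|X\|\le1. \tag{2}$$

The first two facts give the Davis–Kahan bound $\|X\|_F\le\|R\Lambda^{-1}\|_F$. Our bounds also use the third.

## 3 An exact gap-free perturbation theorem

Let $A$ have orthonormal eigenvectors $u_1,u_2,\dots$, in order, with $\lambda_m(A)>\lambda_{m+1}(A)$. For $V\in\mathbb R^{n\times r}$ and $j\le m$, put

$$v_j=V^{\mathsf T}u_j,\qquad G_j=\sum_{l=j}^m v_lv_l^{\mathsf T},\qquad \tau_j=v_j^{\mathsf T}G_j^+v_j\in[0,1],$$

with $G_{m+1}=0$. When $r=1$, this reads $\tau_j=v_j^2/(v_j^2+\dots+v_m^2)$. Define

$$\mathcal S(v_1,\dots,v_m)=\sum_{j=1}^m\frac{1-\sqrt{1-\tau_j}}{1+\sqrt{1-\tau_j}} .$$

**Theorem 1** (Gap-free $\sin\Theta$ theorem)**.**

*(a) Let $B$ be symmetric with $\operatorname{range}(A-B)\subseteq\operatorname{range}(V)$, and let $\hat U$ span any top-$m$ eigenspace of $B$. If $B\preceq A$, then*

$$\Delta(U,\hat U)\le\mathcal S(v_1,\dots,v_m).$$

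*In general, the bound holds after adding the number $r_+\le r$ of positive eigenvalues of $B-A$.*

*(b) Fix any $m$, $r$ and $v_1,\dots,v_m\in\mathbb R^r$. The supremum of $\Delta(U,\hat U)$ over all $(A,B,V)$ as in (a), with $B\preceq A$ and these coordinates, equals $\mathcal S(v_1,\dots,v_m)$. Dimension $3m+r$ suffices.*

**Remark 1** (Two examples)**.** Take $r=1$. If the $|v_j|$ are equal and nonzero, then $\mathcal S=\sum_{l\le m}(\sqrt l-\sqrt{l-1})^2$. For $m=100$ this is below $2.2$, whatever the spectrum and the size of the update. If instead $v_j=\rho^{-j}$ with $\rho\to\infty$, then $\mathcal S\to m$. So the rank alone gives no nontrivial bound.

*Proof of Theorem 1(a).* Take $\mu=\lambda_{m+1}(A)$, and let $Q$ project onto the eigenvectors of $B$ with index above $m+r_+$. By Weyl's inequality their eigenvalues are at most $\mu$, so (2) applies. Since $\Delta\le r_++\|X\|_F^2$, it suffices to show $\|X\|_F^2\le\mathcal S$.

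Write $a_j=\sqrt{1-\tau_j}$ and $\mathcal J=\{j:a_j>0\}$. If $\mathcal J$ is empty, then $\mathcal S=m$ and there is nothing to prove.

*Step 1: directions unaffected by the update.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let

$$\mathcal K_j=\ker(V^{\mathsf T}U)\cap\operatorname{span}(e_j,\dots,e_m).$$

Within $\operatorname{span}(e_j,\dots,e_m)$, this is the orthogonal complement of the column space of the matrix with rows $v_j^{\mathsf T},\dots,v_m^{\mathsf T}$. Hence the projection of $e_j$ onto $\mathcal K_j$ has squared norm $1-\tau_j$.

For $j\in\mathcal J$, let $z_j$ be this projection, normalized. It is supported on $\{j,\dots,m\}$ and its $j$th entry is $a_j$. For $l>j$, the vector $z_l$ lies in $\mathcal K_j$ and is orthogonal to $e_j$, hence to $z_j$. So $Z=[z_j]_{j\in\mathcal J}$ has orthonormal columns.

The symmetric matrix $A-B$ vanishes on $\ker V^{\mathsf T}$. Therefore $RZ=0$, and (2) gives

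$$X\Lambda Z=-DXZ. \tag{3}$$

*Step 2: a certificate.* Define

$$M=Z^{\mathsf T}\Lambda Z,\qquad S=(Z^{\mathsf T}\Lambda^2Z)^{1/2},\qquad N=(M+S)^{-1},$$

$$\Omega=I_m-\Lambda ZNZ^{\mathsf T}-ZNZ^{\mathsf T}\Lambda .$$

We claim that $\Omega\succeq0$. Given $x$, set $w=NZ^{\mathsf T}x$, so that $Z^{\mathsf T}x=(M+S)w$. Then

$$\|x-\Lambda Zw\|^2\ge\|Z^{\mathsf T}(x-\Lambda Zw)\|^2=\|Sw\|^2=\|\Lambda Zw\|^2 .$$

Expanding the left side gives $x^{\mathsf T}\Omega x=\|x\|^2-2x^{\mathsf T}\Lambda Zw\ge0$.

By (3), together with $D\succeq0$ and $X^{\mathsf T}X\preceq I$,

$$\|X\|_F^2=\operatorname{tr}(X^{\mathsf T}X\Omega)-2\operatorname{tr}(D\,XZNZ^{\mathsf T}X^{\mathsf T})\le\operatorname{tr}\Omega=m-2\sum_i\frac{c_i}{1+c_i}. \tag{4}$$

Here $c_1\ge c_2\ge\dots>0$ are the eigenvalues of $S^{-1/2}MS^{-1/2}$. Since $M^2\preceq S^2$ and the square root is operator monotone, $c_i\le1$.

*Step 3: eliminating the spectrum.* We show that every $\mathcal I\subseteq\mathcal J$ of size $q$ satisfies

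$$c_1\cdots c_q\ge\prod_{j\in\mathcal I}a_j. \tag{5}$$

Let a subscript $\mathcal I$ denote a principal submatrix. Apply the Courant–Fischer theorem to the quotient $x^{\mathsf T}Mx/x^{\mathsf T}Sx$, and use $(S_{\mathcal I})^2\preceq(S^2)_{\mathcal I}$. This gives

$$c_1\cdots c_q\ge\frac{\det M_{\mathcal I}}{\det S_{\mathcal I}}\ge\frac{\det M_{\mathcal I}}{\sqrt{\det (S^2)_{\mathcal I}}}.$$

For a $q$-subset $\mathcal I'$ of $\{1,\dots,m\}$, let $\omega_{\mathcal I'}$ be the squared minor of $Z$ with rows $\mathcal I'$ and columns $\mathcal I$. Let $\delta_{\mathcal I'}=\prod_{j\in\mathcal I'}\delta_j$. The Cauchy–Binet formula gives

$$\det M_{\mathcal I}=\sum_{\mathcal I'}\omega_{\mathcal I'}\delta_{\mathcal I'},\qquad \det(S^2)_{\mathcal I}=\sum_{\mathcal I'}\omega_{\mathcal I'}\delta_{\mathcal I'}^2 .$$

By the supports of the $z_j$, a nonzero minor requires a bijection $\mathcal I\to\mathcal I'$ that decreases no index. In that case $\delta_{\mathcal I'}\le\delta_{\mathcal I}$. Consequently

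$$\det(S^2)_{\mathcal I}\le\delta_{\mathcal I}\det M_{\mathcal I}\le(\det M_{\mathcal I})^2/\omega_{\mathcal I}.$$

The submatrix with $\mathcal I'=\mathcal I$ is triangular, so $\omega_{\mathcal I}=\prod_{j\in\mathcal I}a_j^2$. This proves (5).

Finally, $t\mapsto e^t/(1+e^t)$ is increasing and convex on $(-\infty,0]$. By (5) and Lemma 2 in Appendix A, applied to the logarithms,

$$\sum_i\frac{c_i}{1+c_i}\ge\sum_{j\in\mathcal J}\frac{a_j}{1+a_j}.$$

Substituting in (4) gives $\|X\|_F^2\le\sum_{j=1}^m\frac{1-a_j}{1+a_j}=\mathcal S$. □

Part (b) is proved in Appendix B.2, using spectra that grow geometrically on both sides of the cut between $\lambda_m$ and $\lambda_{m+1}$.

**Corollary 1.** *(a) If $1\le k\le m$ and $G_{m-k+1}$ is invertible, then*

$$\mathcal S\le k+\frac14\log\frac{\det G_1}{\det G_{m-k+1}} .$$

*(b) Fix $A$, let $r\le m$, and let $V$ have independent standard Gaussian entries. Then $\mathbb E\,\mathcal S\le\frac r4\log\frac mr+2r$.*

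*Proof.* (a) The $j$th summand of $\mathcal S$ equals $\tanh\big(\frac14\log\frac1{1-\tau_j}\big)$. Bound the last $k$ summands by $1$. For the others, use $\tanh x\le x$ and $1-\tau_j=\det G_{j+1}/\det G_j$.

(b) The summand also equals $\tau_j(1+\sqrt{1-\tau_j})^{-2}$. The second factor is convex in $\tau_j$, so the summand is at most $\frac14\tau_j+\frac34\tau_j^2$. For $l=m-j+1>r$, the score $\tau_j$ is a diagonal entry of a uniformly random rank-$r$ projector in $\mathbb R^l$. Its first two moments are $r/l$ and $\frac{r(r+2)}{l(l+2)}$. These sum to at most $r\log(m/r)$ and $5r/4$, respectively. The remaining $r$ summands contribute at most $r$. □

## 4 The optimal bound when the gaps are known

If the gaps $\Lambda$ and the residual Gram matrix $E=R^{\mathsf T}R$ are known, one can ask for the best bound that uses both. Define

$$\Phi(\Lambda,E)=\operatorname{tr}\big[I-\Lambda(\Lambda^2+E)^{-1/2}\big].$$

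**Theorem 2** (Optimal residual bound)**.** *Let $A,B$ be any symmetric matrices with $\lambda_{m+1}(B)\le\mu<\lambda_m(A)$, and let $\Lambda,R$ be as in Section 2.2. Their top-$m$ eigenspaces satisfy*

$$\Delta\le4\,\Phi(\Lambda,R^{\mathsf T}R).$$

*Conversely, for all gaps $\delta_1\ge\dots\ge\delta_m>0$ and all $E\succeq0$, some such pair has these gaps, $R^{\mathsf T}R=E$, and $\Delta\ge\frac12\Phi(\Lambda,E)$.*

*Proof.* Put $N=(\Lambda^2+E)^{-1/2}$ and $C=\Lambda N$. Then $C^{\mathsf T}C+NEN=I$, so $\|C\|\le1$. Use (2) with $Q=I-\hat U\hat U^{\mathsf T}$. Since $\operatorname{tr}(X^{\mathsf T}DXN)\ge0$,

$$2\operatorname{tr}(X^{\mathsf T}XC)\le2\operatorname{tr}(X^{\mathsf T}RN)\le\|X\|_F^2+\|RN\|_F^2 .$$

Rearranging gives

$$\|X\|_F^2\le\operatorname{tr}\big(X^{\mathsf T}X(2I-C-C^{\mathsf T})\big)+\big(m-\|C\|_F^2\big).$$

The first term is at most $2\Phi$, because $2I-C-C^{\mathsf T}\succeq0$ and $X^{\mathsf T}X\preceq I$. The second equals $2\Phi-\|I-C\|_F^2$. This proves the upper bound.

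For the converse, take $\mu=0$ and

$$T=\begin{bmatrix}\Lambda\\ (2E)^{1/2}\end{bmatrix},\quad B=\begin{bmatrix}0&T^{\mathsf T}\\T&0\end{bmatrix},\quad U=\frac1{\sqrt2}\begin{bmatrix}I\\I\\0\end{bmatrix},\quad A=U\Lambda U^{\mathsf T}.$$

Direct multiplication gives $R^{\mathsf T}R=E$. The matrix $B$ has exactly $m$ positive eigenvalues, and their eigenspace has the orthonormal basis

$$\hat U=\frac1{\sqrt2}\begin{bmatrix}I\\T(T^{\mathsf T}T)^{-1/2}\end{bmatrix}.$$

Let $C'=\Lambda(\Lambda^2+2E)^{-1/2}$, which is a contraction. Then

$$\Delta=m-\tfrac14\|I+C'\|_F^2\ge\tfrac12(m-\operatorname{tr}C')\ge\tfrac12\Phi,$$

where the last step uses $(\Lambda^2+2E)^{-1/2}\preceq(\Lambda^2+E)^{-1/2}$. □

**Remark 2** (Comparison with Davis–Kahan)**.** The eigenvalues of $C$ are positive, and $1-x\le-\log x$. Hence

$$2\Phi\le\log\det(I+\Lambda^{-1}E\Lambda^{-1})\le\|R\Lambda^{-1}\|_F^2 .$$

Up to a factor of $2$, the trace in the Davis–Kahan bound may therefore be replaced by a log-determinant.

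## 5 How far is TCA from kernel PCA?

We now allow $r+1$ domains, so that ordinary TCA is the case $r=1$. Call $L\succeq0$ a *mean-matching penalty* if its range is the space of vectors that sum to zero and are constant on each domain. Examples are $yy^{\mathsf T}$ and its sum over all pairs of nonempty domains.

**Assumption 1** (Overlapping domains)**.** *The feature matrix $\Psi$ is fixed. The domain labels $d_1,\dots,d_n\in\{1,\dots,r+1\}$ are independent, and $\Pr(d_i=a)\ge\eta>0$ for all $i$ and $a$.*

The probabilities may vary from point to point, so the domains may differ substantially. For example, sample independently from two equally likely domains whose density ratio lies in $[1/b,b]$. Conditionally on the points and any random features, Assumption 1 holds with $\eta=1/(1+b)$.

**Theorem 3** (TCA is close to kernel PCA)**.** *Consider any $\Psi$ and $m$ as in Section 2.1.*

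*(a) If $\operatorname{range}(L)\subseteq\operatorname{range}(V)$, then $\Delta(U,F)\le\mathcal S(V^{\mathsf T}u_1,\dots,V^{\mathsf T}u_m)$ for all $\gamma>0$.*

*(b) Under Assumption 1, let $t\ge0$. With probability at least $1-e^{-t}$, all $\gamma>0$ and all mean-matching penalties satisfy*

$$\Delta(U,F)\le\frac r4\log n+\frac{C_0(r+t)}{\eta^2},$$

*where $C_0$ is universal. In particular, $\mathbb E\,\Delta\le\frac r4\log n+2C_0r/\eta^2$.*

Part (a) can be evaluated from the output of kernel PCA alone. It also applies to each iteration of JDA, whatever its pseudo-labels.

*Proof.* Part (a) follows from Lemma 1 and Theorem 1 applied to $\Pi V$, because $(\Pi V)^{\mathsf T}u_j=V^{\mathsf T}u_j$.

For (b), let the columns of $\Xi\in\mathbb R^{(r+1)\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. Let the $i$th row of $Y\in\mathbb R^{n\times r}$ be row $d_i$ of $\Xi$. We may take $V=HY$. Since $u_j\perp\mathbf 1$, we have $v_j=Y^{\mathsf T}u_j$ and $G_1\preceq Y^{\mathsf T}Y\preceq nI$.

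Set $l=\lceil C_1(r+t)/\eta^2\rceil$ for a large universal $C_1$, and $k=l+r$. If $k>m$, the claim follows from $\Delta\le m$. Otherwise, choose a deterministic $l$-dimensional subspace of $\operatorname{span}(u_{m-k+1},\dots,u_m)$ orthogonal to the columns of $\mathbb EY$. Let $P$ project onto it, and put $\tilde Y=Y-\mathbb EY$. Then

$$G_{m-k+1}\succeq Y^{\mathsf T}PY=\tilde Y^{\mathsf T}P\tilde Y .$$

For a unit vector $x$, the entries of $\tilde Yx$ are independent, centered and bounded by $2$. Each has variance at least $\eta\min_s\|\Xi x-s\mathbf 1\|^2=\eta$. Thus $\mathbb E[\tilde Y^{\mathsf T}P\tilde Y]\succeq\eta l\,I$.

By Lemmas 3 and 4, the matrix $\tilde Y^{\mathsf T}P\tilde Y$ is within $\eta l/2$ of its mean in operator norm, except with probability $2\cdot9^re^{-c\eta^2l/16}\le e^{-t}$. In that case $G_{m-k+1}\succeq(\eta l/2)I\succeq I$. Corollary 1(a) then gives $\Delta\le k+\frac r4\log n$. Integrating over $t$ gives the bound in expectation. □

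Neither the constant $r/4$ nor the assumption on the labels is an artifact of the proof. This is so even for well-conditioned Gaussian kernels, the setting of [7].

**Theorem 4** (Matching lower bounds)**.** *Fix $\gamma>0$ and $m\ge1$, and consider either vanilla TCA or R-TCA. In each case below, there are $n$ points in $\mathbb R^{n-1}$ whose Gaussian kernel matrix satisfies $\frac12I\preceq K\preceq2I$ and for which the stated bound holds.*

*(a) Let $n=2m+r+1$, and fix a mean-matching penalty for each labelling. For independent uniform labels,*

$$\mathbb E\,\Delta(U,F)\ge\frac r4\log n-C_r,$$

*where $C_r$ depends only on $r$.*

*(b) Let $n=3m+2$ and $\varepsilon>0$, and fix any split of the indices into nonempty source and target sets. Then $\Delta(U,F)\ge m-\varepsilon$.*

The proof is in Appendix B.3. We next record what a small $\Delta$ means for transfer between two domains.

**Corollary 2** (Limits of mean matching)**.** *Write $\Delta=\Delta(U,F)$.*

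*(a) Scale both feature sets by $\sqrt{n/m}$, so that their rows have mean squared norm one. The 2-Wasserstein distance between the empirical source and target distributions differs between TCA and kernel PCA by at most $n\sqrt{2\Delta/(m\,n_Sn_T)}$.*

*(b) On each unscaled feature set, fit ridge regression with parameter $\alpha>0$ to one-hot source class labels, and predict the class with the highest score. Suppose each class has at most $\beta n$ source points. Among the points whose best kernel PCA score exceeds all others by more than $\rho$, at most*

$$\frac{4\kappa^2\beta\Delta}{\rho^2}\,n,\qquad\text{where }\kappa=\frac1\alpha\Big(1+\frac1{2\sqrt\alpha}\Big),$$

*receive a different prediction from TCA.*

*Proof.* (a) Aligning principal vectors gives an orthogonal $O$ with $\|F-UO\|_F^2=2\sum_i(1-\cos\theta_i)\le2\Delta$. Couple each row of $F$ with the same row of $UO$. If the source and target rows contribute $s_1$ and $s_2$ to this squared norm, the triangle inequality bounds the change by $\sqrt{n/m}\,(\sqrt{s_1/n_S}+\sqrt{s_2/n_T})$. Cauchy–Schwarz gives the claim.

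(b) Let $J\in\mathbb R^{n\times n_S}$ select the source points. If $P$ projects onto the feature space, the scores are $T_P=PJ(J^{\mathsf T}PJ+\alpha I)^{-1}$ times the label matrix. We have $\|T_P\|\le1/(2\sqrt\alpha)$ and

$$T_P-T_{P'}=(I-T_PJ^{\mathsf T})(P-P')J(J^{\mathsf T}P'J+\alpha I)^{-1}.$$

The label matrix has squared operator norm at most $\beta n$. So the scores change by at most $2\kappa^2\beta n\Delta$ in squared Frobenius norm. Overturning a margin above $\rho$ costs at least $\rho^2/2$ in the corresponding row. □

## 6 Concluding remarks

Fix $\eta$ and suppose that the two domains overlap. Then TCA and kernel PCA differ, in expectation, in only $O(\log n)$ directions. When $m\gg\log n$, TCA therefore leaves the normalized Wasserstein discrepancy of kernel PCA almost unchanged. With $c$ balanced classes and fixed $\alpha,\rho$, it overturns confident ridge predictions on only an $O(\log n/c)$ fraction of the points.

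These results do not say that the changed directions are unimportant. With few classes, small margins or little overlap, they may decide the outcome. This is consistent with the mixed experimental findings of [7].

## References

[1] P. W. Anderson. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.*, 18, 1967.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

[3] R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *J. R. Stat. Soc. B*, 37, 1975.

[4] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.*, 31, 1978.

[5] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[6] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.

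[7] Z. Feng, Y. Wang, J. Li, R. C. Qiu, and Z. Liao. Revisiting and accelerating transfer component analysis. Preprint.

[8] Z. Feng et al. Robust and communication-efficient federated domain adaptation via random features. arXiv:2311.04686.

[9] M. Gebert, H. Küttler, and P. Müller. Anderson's orthogonality catastrophe. *Comm. Math. Phys.*, 329, 2014.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2012.

[11] M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.

[12] W. M. Kouw and M. Loog. A review of domain adaptation without target labels. arXiv:1901.05335.

[13] M. Long, J. Wang, G. Ding, J. Sun, and P. S. Yu. Transfer feature learning with joint distribution adaptation. In *ICCV*, 2013.

[14] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

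[15] Y. Nakatsukasa. Sharp error bounds for Ritz vectors and approximate singular vectors. arXiv:1810.02532.

[16] S. J. Pan, I. W. Tsang, J. T. Kwok, and Q. Yang. Domain adaptation via transfer component analysis. *IEEE Trans. Neural Netw.*, 22, 2011.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[18] A. Townsend and H. Wilber. On the singular values of matrices with high displacement rank. arXiv:1712.05864.

[19] P. Tran and V. Vu. Davis–Kahan theorem under a moderate gap condition. arXiv:2510.22393.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

[21] D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148.

[22] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 2015.

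# Supplementary Material

## A Useful lemmas

**Lemma 2** (Tomić–Weyl, [14, 4.B.2])**.** *Let $x_1\ge\dots\ge x_k$ and $y_1\ge\dots\ge y_k$ lie in an interval, with $\sum_{i\le q}x_i\le\sum_{i\le q}y_i$ for every $q$. Then $\sum_i\varphi(x_i)\le\sum_i\varphi(y_i)$ for every continuous increasing convex $\varphi$ on that interval.*

**Lemma 3** (Hanson–Wright, [17])**.** *Let $\xi$ have independent centered entries bounded by $2$, and let $P$ be an orthogonal projector of rank $l$. For a universal $c>0$ and all $s>0$,*

$$\Pr\big(|\xi^{\mathsf T}P\xi-\mathbb E\,\xi^{\mathsf T}P\xi|>s\big)\le2\exp\big(-c\min(s^2/l,\,s)\big).$$

**Lemma 4** (Nets, [20, Lemmas 5.2 and 5.4])**.** *There is a set $\mathcal N$ of at most $9^r$ unit vectors such that $\|M\|\le2\max_{x\in\mathcal N}|x^{\mathsf T}Mx|$ for every symmetric $M\in\mathbb R^{r\times r}$.*

**Lemma 5** (Ostrowski, [10, Theorem 4.5.9])**.** *If $M$ is symmetric and $O$ is invertible, then $\lambda_i(OMO^{\mathsf T})=\theta_i\lambda_i(M)$ for some $\theta_i\in[\sigma_{\min}(O)^2,\sigma_{\max}(O)^2]$.*

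## B Proofs

### B.1 Geometrically graded spectra

**Lemma 6.** *Let $e_1,\dots,e_N$ be an orthonormal basis, let $V$ have $r$ columns, and let $\Gamma\succ0$ be $r\times r$. Put $b_i=V^{\mathsf T}e_i$, and suppose $b_1,\dots,b_r$ are linearly independent. Choose signs $s_i=\pm1$, exactly $m$ of them positive, with $s_1=\dots=s_r=-1$. Define*

$$A_t=\sum_is_it^ie_ie_i^{\mathsf T},\qquad B_t=A_t-t^{N+1}V\Gamma V^{\mathsf T}.$$

*As $t\to\infty$, the distance $\Delta$ between their top-$m$ eigenspaces tends to*

$$\sum_{i:\,s_i=1}\frac{b_i^{\mathsf T}T_i^{-1}T_i^-T_i^{-1}b_i}{1+b_i^{\mathsf T}T_i^{-1}b_i},\qquad T_i=\sum_{l<i}b_lb_l^{\mathsf T},\quad T_i^-=\sum_{l<i,\ s_l=-1}b_lb_l^{\mathsf T}. \tag{6}$$

*Proof.* The matrix $O=[V\Gamma^{1/2},e_N,\dots,e_{r+1}]$ is invertible and does not depend on $t$. Up to a term of norm $t^r$,

$$B_t=O\operatorname{diag}(-t^{N+1}I_r,\ s_Nt^N,\ \dots,\ s_{r+1}t^{r+1})\,O^{\mathsf T}.$$

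By Lemma 5 and Weyl's inequality, $B_t$ has $r$ negative eigenvalues of order $t^{N+1}$. For each $i>r$, it also has one eigenvalue of order $t^i$ and sign $s_i$. In particular, exactly $m$ eigenvalues are positive for large $t$.

For $i\ge r$, let $\mathcal F_i=\operatorname{span}(e_1,\dots,e_i)\cap\ker V^{\mathsf T}$, which has dimension $i-r$. A unit vector $x\in\mathcal F_i$ satisfies $\|B_tx\|=\|A_tx\|\le t^i$. Its component on eigenvectors whose eigenvalues have order $t^{i+1}$ or more is therefore $O(1/t)$. The remaining eigenvectors span a space of dimension $i-r$, which must converge to $\mathcal F_i$.

Hence the eigenline of order $t^i$ converges to $\mathcal F_i\cap\mathcal F_{i-1}^\perp$. This line is spanned by

$$e_i-\sum_{l<i}(b_l^{\mathsf T}T_i^{-1}b_i)\,e_l .$$

The squared norm of this vector is the denominator in (6). Its squared component on $\{e_l:s_l=-1\}$, the complement of the top-$m$ eigenspace of $A_t$, is the numerator. Summing over the positive eigenvalues proves the lemma. □

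### B.2 Proof of Theorem 1(b)

Fix $\varepsilon>0$ and $\theta_1,\dots,\theta_m\in(0,1)$. Apply Lemma 6 with $N=3m+r$ and $\Gamma=I$. Take $b_1,\dots,b_r$ to be $\sqrt\varepsilon$ times the standard basis, with negative signs. Then, for $j=m,m-1,\dots,1$, append three vectors with signs:

$$(\sqrt{\theta_j}\,v_j,\,-),\qquad(v_j,\,+),\qquad(\sqrt{1-\theta_j}\,v_j,\,-).$$

For $t>1$, the $j$th eigenvector of $A_t$ has coordinates $V^{\mathsf T}u_j=v_j$, and $B_t\preceq A_t$.

Fix $j$. Write $\theta=\theta_j$, $G=\varepsilon I+2G_{j+1}$ and $\rho=v_j^{\mathsf T}G^{-1}v_j$. At the positive index $i$ that carries $v_j$,

$$T_i=G+\theta v_jv_j^{\mathsf T},\qquad T_i^-\succeq\tfrac12G+\theta v_jv_j^{\mathsf T},\qquad T_i^{-1}v_j=\frac{G^{-1}v_j}{1+\theta\rho}.$$

The corresponding term of (6) is therefore at least

$$\frac{\rho/2+\theta\rho^2}{(1+\theta\rho)(1+\rho+\theta\rho)}. \tag{7}$$

Let $\varepsilon\to0$, and write $a=\sqrt{1-\tau_j}$. There are two cases.

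- If $v_j\in\operatorname{range}(G_{j+1})$, then $a>0$ and $\rho\to\frac12v_j^{\mathsf T}G_{j+1}^+v_j=\frac{1-a^2}{2a^2}$. With $\theta=\frac a{1+a}$, expression (7) tends to $\frac{1-a}{1+a}$.
- Otherwise $a=0$ and $\rho\to\infty$. Expression (7) tends to $\frac1{1+\theta}$, which is arbitrarily close to $1$ for small $\theta$.

Summing over $j$ shows that the supremum is at least $\mathcal S$. Part (a) gives the reverse inequality. □

### B.3 Proof of Theorem 4

*Realization by a Gaussian kernel.* Let $q=1$ for R-TCA and $q=2$ for vanilla TCA, so that $\bar K=HK^qH$. Put $\nu=1-1/n$ and $K_0=\nu I+\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Its eigenvalues lie strictly between $\frac12$ and $2$.

Every symmetric $K$ with unit diagonal that is close enough to $K_0$ is a Gaussian kernel matrix. Indeed, $H(\log K_{ij})_{ij}H$ equals $(\log n)H$ at $K_0$, so it stays positive definite on $\mathbf 1^\perp$ nearby. Points in $\mathbb R^{n-1}$ with this Gram matrix have squared distances $-2\log K_{ij}$.

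At $K_0$, the map $K\mapsto HK^qH$ has derivative $E\mapsto q\nu^{q-1}HEH$. If $E$ is symmetric and $HEH=0$, then $E=x\mathbf 1^{\mathsf T}+\mathbf 1x^{\mathsf T}$ for some $x$, and a zero diagonal forces $x=0$. By a dimension count, the derivative is an isomorphism from symmetric matrices with zero diagonal to symmetric operators on $\mathbf 1^\perp$. By the inverse function theorem, every such operator near $\nu^qI$ equals $\bar K$ for a Gaussian kernel matrix with $\frac12I\preceq K\preceq2I$.

Take $N=n-1$ and any $A_t$ on $\mathbf 1^\perp$ as in Lemma 6. Since $\|t^{-N-1}A_t\|=1/t$, for large $t$ we can realize

$$\bar K=(\nu^{-q}I-t^{-N-1}A_t)^{-1}.$$

Up to a common shift and positive scaling, the matrices of Lemma 1 are then $A_t$ and $A_t-t^{N+1}L/\gamma$. So $\Delta(U,F)$ tends to (6) whenever $L/\gamma=V\Gamma V^{\mathsf T}$ satisfies the hypotheses of Lemma 6.

*Part (b).* Use the construction of Appendix B.2 with $r=1$ and $v_j=\rho^{-j}$. Choose $\rho$ and the other parameters so that (6) exceeds $m-\varepsilon$. Choose the orthonormal basis of $\mathbf 1^\perp$ so that the coordinates of $y$ are proportional to $(b_1,\dots,b_N)$. Then take $t$ large.

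*Part (a).* Let the first $r$ signs be negative, and let the other $2m$ alternate, starting with a negative one. Take $V=\sqrt{r+1}\,HY$, with $Y$ as in the proof of Theorem 3. The rows of $\sqrt{r+1}\,Y$ are independent, centered, bounded and isotropic.

The matrix $V$ has rank $r$ exactly when every domain is nonempty. Fix an orthonormal basis of $\mathbf 1^\perp$ for which $b_1,\dots,b_r$ are independent under every such labelling. A uniformly random basis has this property almost surely. Lemma 6 now applies to all these labellings.

Below, implicit constants depend only on $r$. For a projector $P$ of rank $k$ within $\mathbf 1^\perp$, the matrix $V^{\mathsf T}PV$ has mean $kI$. By independence of the rows, each of its entries has variance $O(\|P\|_F^2)=O(k)$. In particular, $\mathbb E\|b_i\|^2=r$ and $\mathbb E\|b_i\|^4=O(1)$.

Consider the positive index $i=r+2l$. By Chebyshev's inequality, with probability $1-O(l^{-1/2})$,

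$$\|T_i-2lI\|\le l^{3/4},\qquad\|T_i^--lI\|\le l^{3/4},\qquad\|b_i\|^2\le l^{3/4}.$$

On this event $T_i\succ0$, so every domain is nonempty. Moreover, the $i$th term of (6) is at least $(1-O(l^{-1/4}))\|b_i\|^2/(4l)$. By Cauchy–Schwarz, the complementary event contributes $O(l^{-1/4})$ to $\mathbb E\|b_i\|^2$.

Count the term as zero when a domain is empty. Its expectation is then at least $\frac r{4l}-O(l^{-5/4})$. Summing over $l\le m$ gives

$$\frac r4\log m-O(1)=\frac r4\log n-O(1).$$

There are finitely many labellings, so one value of $t$ brings $\Delta(U,F)$ within $1$ of (6) for all those with no empty domain. The resulting points do not depend on the labels, which completes the proof. □
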